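# A RANDOMIZED INVERSE-FREE NEWTON METHOD THAT CONVERGES GLOBALLY, ALMOST SURELY, FOR EVERY SOLVABLE REAL POLYNOMIAL SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse-free Newton method replaces $m$ equations in $n$ unknowns by one equation, and takes Newton steps along its gradient. We multiply that equation by a positive weight, drawn at random once, and damp each step by a uniform random number in $(0,1]$. For every nonconstant real polynomial system and every initial point, with probability one, the iterates converge to a real solution if there is one, and are dense in $\mathbb R^n$ otherwise. Solutions may be singular or non-isolated. The proof rests on a rigidity theorem for nonnegative analytic functions: under a condition at infinity and a nondegeneracy condition at critical points that are not solutions, the only obstructions to convergence are invariant affine subspaces. For almost every square system of degree $d\ge3$ no weight is needed, and if such a system is solvable, accuracy $\varepsilon$ takes $O(\log(1/\varepsilon))$ steps on average, with constants depending on the system and the initial point.

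## 1. Introduction

Given $f=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$, we look for a real solution of
$$f(x)=0. \tag{1}$$
Levin and Ben-Israel [10] avoid inverting the Jacobian by passing to the equation
$$F_\theta(x):=\sum_{i=1}^m\Big(\sqrt{f_i^2(x)+\theta_i^2}-\theta_i\Big)=0. \tag{2}$$
We fix $\theta_i>0$ throughout. Their method is the case $F=F_\theta$, $\gamma_k=1$ of the **damped directional Newton method** (see also [9])
$$x^{k+1}:=x^k-\gamma_k\frac{F(x^k)}{|\nabla F(x^k)|^2}\nabla F(x^k),\qquad k=0,1,\dots, \tag{3}$$
known in optimization as Polyak's method [15]. They note that their iteration cannot converge unless (1) is solvable, and give examples in which singular Jacobians do it no harm. We ask for the converse: can solvability alone guarantee convergence, from any initial point?

Call $c$ a **spurious point** if $\nabla F(c)=0$ and $F(c)>0$. A descent method may end at such a point, whereas (3) has a pole there. With constant $\gamma_k$, however, (3) may fall into an attracting cycle (Example 1). We therefore modify both steps of [10].

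**Step 1:** Draw a positive definite matrix $Q$ and a vector $a$ from any joint distribution with a density, and put
$$F:=e^{q}F_\theta,\qquad q(x):=\tfrac12x\cdot Qx+a\cdot x. \tag{4}$$

**Step 2:** Apply (3), with $\gamma_k$ independent and uniform on $(0,1]$.

The pair $(Q,a)$ stays fixed and may be arbitrarily small. The exponential cancels in (3): the step is $-\gamma_kF_\theta\,g/|g|^2$, where $g=\nabla F_\theta+F_\theta\nabla q$. There are no inverses, line searches or restarts.

Our results are Theorems 1–3. Theorem 1 determines, under conditions (A) and (B) of §2, exactly when Step 2 is globally convergent. Theorem 2 deduces that Steps 1–2 solve every solvable polynomial system with probability one. Theorem 3 omits Step 1 for almost all square systems of degree at least three, and bounds the expected number of steps. Least squares and optimization are treated in §4, an auxiliary lemma is proved in §5, and examples follow in §6.

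The closest earlier result is due to Sumi [19]. For a polynomial in one complex variable, Newton's method with suitable random complex relaxation converges almost surely from all but finitely many initial points. The idea of randomizing the relaxation is taken from there. Without randomness, McMullen [11] excluded generally convergent rational iterations in degree at least four, while Shub and Smale [16] obtained generally convergent iterations for complex systems by allowing conjugation.

The real problem has the added difficulty of spurious local minima. Global Newton methods [6] assume conditions on the Jacobian or on the boundary behavior. Random search [17] reaches every region because it is designed to sample every region. In (3) the direction is always that of the exact negative gradient, and only the step length is random. Aiming at a target value in order to leave local minima is an old idea, see e.g. [5].

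Near singular solutions, the convergence theory for analytic descent methods [1] does not apply, since (3) need not decrease $F$. The Polyak-type results of [4] assume fourth-order growth. We use Lipschitz stratifications [12], [14], which were applied to subgradient sequences in [8]; see also [3].

We claim no polynomial complexity bound and no quadratic rate. For $f(x)=x$, the method of [10] converges linearly with ratio $1/2$. In fact the hypotheses of [10, Theorem 2] cannot hold when all $\theta_i>0$: they keep $\nabla F_\theta$ away from $0$ on a ball containing a zero, hence a minimizer, of $F_\theta$.

## 2. Global convergence of the damped method (3)

Let $F:\mathbb R^n\to[0,\infty)$ be real analytic. Where $F>0$ and $\nabla F\ne0$, put
$$\sigma:=\frac{F}{|\nabla F|},\qquad \tau:=\frac{F}{|\nabla F|^2},\qquad N_\gamma(x):=x-\gamma\tau(x)\nabla F(x).$$
At zeros of $F$ put $\sigma:=0$ and $N_\gamma(x):=x$. At spurious points put $\tau:=\infty$. For any $p\in\mathbb R^n$,
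$$|N_\gamma(x)-p|^2=|x-p|^2-\gamma\sigma^2\Big(\frac{2(x-p)\cdot\nabla F(x)}{F(x)}-\gamma\Big). \tag{5}$$

We use three conditions.

**(A)** At each spurious point $c$, the Hessian $F''(c)$ has $n$ distinct nonzero eigenvalues.

**(B)** There are $R>0$ and a $C^1$ function $\rho$, tending to $+\infty$ at infinity, such that whenever $|x|\ge R$ and $F(x)>0$, we have $\nabla F(x)\neq0$ and $\rho(N_\gamma(x))\le\rho(x)$ for all $\gamma\in[0,1]$.

**(C)** At each spurious point $c$, the unit eigenvectors $e_i$ of $F''(c)$ satisfy $F'''(c)[e_i,e_i,e_j]\ne0$ for $i\ne j$.

By (5), condition (B) holds with $\rho=|x|^2$ if $2x\cdot\nabla F\ge F$ outside a ball. No nondegeneracy is required at the zeros of $F$.

**Definition 1.** A **flat trap** is an affine subspace of positive dimension, possibly $\mathbb R^n$, that contains no zero of $F$ and to which $\nabla F$ is everywhere tangent. A closed set $K$ is **invariant** if $F>0$ on $K$, and $x-t\nabla F(x)\in K$ for all $x\in K$ and all finite $t\in[0,\tau(x)]$.

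Three lemmas are needed. For a scalar or vector $u$, write
$$\Omega(u):=u\log(1/|u|),\qquad\Omega(0):=0.$$
The letters $C$ and $\delta$ denote positive constants that may change from line to line.

**Lemma 1.** Let $F$ be any $C^1$ subanalytic function near $0\in\mathbb R^n$, with $F(0)=0$. On some ball about $0$ there are $C^1$ functions $\psi,\chi$, vanishing at $0$, such that
$$\nabla\psi(x)=\Omega(x)+O(|x|),\qquad \nabla\psi\cdot\nabla F=\Omega(F)+O(|F|), \tag{6a}$$
$$|\nabla\psi(x)-\nabla\psi(y)|\le|x-y|\Big(\log\frac1{|x-y|}+C\Big), \tag{6b}$$
$$\nabla\chi(x)=x+o(|x|),\qquad\nabla\chi\cdot\nabla F=O(|F|),\qquad\nabla\chi\text{ is Lipschitz}. \tag{6c}$$

The proof is in §5. Analytic functions and semialgebraic functions are subanalytic.

**Lemma 2.** Let $\gamma_k\in(0,1]$ be arbitrary. If a zero of $F$ is a cluster point of the sequence (3), then the sequence converges to it.

*Proof.* Let the zero be $0$, and let $x$ be near $0$ with $F(x)>0$. By (6a), $\nabla F(x)\ne0$. Since $\nabla F$ is locally bounded and $F(x)\le C|x|$,
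$$\delta F\le\sigma\le \frac{2|\nabla\psi|}{\log(1/F)}\le C|x|.$$
Thus $y=N_\gamma(x)$ is also near $0$, where $\psi(y)\ge|y|^2$ by (6a). Integrating (6b), and using $\gamma\log(1/\gamma)\le1$, we get
$$\begin{aligned}\psi(y)-\psi(x)&\le-\gamma\sigma^2\Big(\log\frac1F-C\Big)+\frac{\gamma^2\sigma^2}{2}\Big(\log\frac1{\gamma\sigma}+C\Big)\\&\le-\gamma\sigma^2\Big(\frac12\log\frac1F-C\Big)\le0.\end{aligned}$$
By induction, once $x^k$ is close enough to $0$, we have $|x^j|^2\le\psi(x^j)\le\psi(x^k)$ for all $j\ge k$. Along a subsequence $\psi(x^k)\to0$. □

The next lemma is the rigidity statement.

**Lemma 3.** Assume (A) and (B). An invariant set $K$ containing a non-spurious point contains a flat trap $c+E$, where $c$ is spurious and $E$ is spanned by eigenvectors of $F''(c)$.

*Proof.* **Choice of $c$.** On compact subsets of $K$, $\tau$ is bounded away from $0$. Approximation by Euler's method therefore shows that a trajectory of $\dot x=-\nabla F(x)$ starting in $K$ stays in $K$. It is bounded, since by (B) the function $\rho$ does not increase along it outside a ball. If it starts at a non-spurious point $x$, it clusters at a spurious point which is not isolated in $K$, and whose value is at most $F(x)$.

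By (A) and (B), $K$ contains finitely many spurious points. Among those not isolated in $K$, choose $c$ with the least value. Then
$$F(x)\ge F(c)\quad\text{for all non-spurious }x\in K. \tag{7}$$
Choose orthonormal coordinates with $c=0$ and $H:=F''(0)=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$.

**The tangent cone.** Let $\mathcal T$ be the set of limits $u=\lim x_k/s_k$ with $x_k\in K$ and $s_k\downarrow0$. It is a cone, and $\mathcal T\ne\{0\}$. For such a sequence,
$$\nabla F(x_k)=s_k(Hu+o(1)),\qquad\tau(x_k)\ge\delta s_k^{-2}.$$
Using first a fixed step $t$, and then the steps $t=1/s_k$, we obtain
$$(I-tH)\mathcal T\subset\mathcal T\quad(t\ge0),\qquad\qquad -H\mathcal T\subset K. \tag{8}$$

Suppose some $u\in\mathcal T$ has $u_j\ne0$ with $\lambda_j<0$. Applying $\prod_{\lambda_i>0}(I-H/\lambda_i)$ gives $w\in\mathcal T$ with $w\cdot Hw<0$, contrary to (7). So vectors of $\mathcal T$ involve only positive eigenvalues.

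Choose $u\in\mathcal T$ with the largest number $d$ of nonzero coordinates, say $u_1,\dots,u_d$. Put
$$E:=\operatorname{span}(e_1,\dots,e_d),\qquad p_t(\lambda):=\prod_{j=1}^d(1-t_j\lambda),\qquad t^*:=(1/\lambda_1,\dots,1/\lambda_d).$$
Then $p_{t^*}(H)u=0$. Since the eigenvalues are distinct, the derivative of $p_t(H)u$ with respect to $t_j$ at $t^*$ is a nonzero multiple of $e_j$. Hence $p_t(H)u$ covers a neighborhood of $0$ in $E$ as $t$ varies near $t^*$. By (8), $E\subset\mathcal T$, and therefore $E\subset K$.

**$K$ coincides with $E$ near the direction $u$.** The map $v\mapsto v-t_j\nabla F(sv)/s$ is analytic in $(s,t_j,v)$, including at $s=0$. Let $\Phi(s,t,v)$ be the result of applying these maps for $j=1,\dots,d$ in turn. Then $\Phi(0,t,v)=p_t(H)v$. For $(s,t,v)$ near $(0,t^*,u)$ with $s>0$, invariance gives
$$sv\in K\ \Longrightarrow\ s\,\Phi(s,t,v)\in K. \tag{9}$$

By the implicit function theorem, for $(s,v,z)$ near $(0,u,0)$ with $z\in E$, there is a smooth choice $t=t(s,v,z)$ near $t^*$ for which
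$$\Phi(s,t,v)=z+W(s,v,z),\qquad W\in E^\perp.$$
At the base point, $W=0$ and $\partial\Phi/\partial t$ has range $E$. So there the derivative of $W$ with respect to the $E^\perp$-component of $v$ is $p_{t^*}(H)|_{E^\perp}$, which is invertible. Consequently, near the base point, $W$ is injective as a function of that component.

We claim that $W(s,v,0)=0$ whenever $s>0$, $sv\in K$, and $(s,v)$ is close enough to $(0,u)$. Otherwise there are such pairs $(s_k,v_k)\to(0,u)$ with
$$0<r_k:=|W(s_k,v_k,0)|\to0.$$
Put $z_k:=\eta r_ku$. Since $W$ is Lipschitz, a small fixed $\eta>0$ gives $r_k/2\le|W(s_k,v_k,z_k)|\le2r_k$. By (9), the points $s_k(z_k+W(s_k,v_k,z_k))$ lie in $K$. Dividing by $s_kr_k$ and passing to a subsequence, we find
$$\eta u+w\in\mathcal T,\qquad 0\ne w\in E^\perp.$$
This vector has more than $d$ nonzero coordinates, a contradiction.

Now let $sv\in K$ with $(s,v)$ near $(0,u)$, and let $v_E$ be the projection of $v$ on $E$. As $E\subset K$, the claim applies to both $v$ and $v_E$. Injectivity gives $v=v_E$.

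**Conclusion.** Fix a small $s>0$. Near the point $su$ the sets $K$ and $E$ coincide. Invariance under short steps shows that $\nabla F$ is tangent to $E$ on a nonempty open subset of $E$. By analyticity it is tangent on all of $E$. □

**Theorem 1.** Let $F:\mathbb R^n\to[0,\infty)$ be real analytic and satisfy (A) and (B). Let the $\gamma_k$ be independent and uniform on $(0,1]$. Then:

(a) For every non-spurious $x^0$, almost surely, the sequence (3) is well defined and either converges to a zero of $F$ or clusters at every point of some flat trap.

(b) The sequence converges almost surely to a zero from every non-spurious $x^0$ if and only if there is no flat trap.

(c) If (C) also holds, then for every non-spurious $x^0$, almost surely, the sequence converges to a zero if $F$ has one, and is dense in $\mathbb R^n$ otherwise.

*Proof of (a).* Let $P(x,\cdot)$ be the uniform distribution on the segment $[x,N_1(x)]$. The spurious points are isolated, hence countable, so almost surely no iterate is spurious. By Lévy's extension of the Borel–Cantelli lemmas [20, §12.15], for each Borel set $V$, almost surely,
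$$x^k\in V\text{ infinitely often}\iff\sum_kP(x^k,V)=\infty. \tag{10}$$
We apply (10) to countably many fixed sets only.

Let $K$ be the set of cluster points. It is not empty: otherwise $|x^k|\to\infty$, while by (B) the sequence $\rho(x^k)$ is eventually nonincreasing. If $K$ contains a zero, Lemma 2 applies. Suppose it does not. We verify the hypotheses of Lemma 3.

Let $x\in K$ be non-spurious, let $0<\gamma<1$, and let $V$ be an open ball with rational center and radius containing $N_\gamma(x)$. Then $P(\cdot,V)$ is bounded away from $0$ near $x$, so by (10) the ball $V$ is visited infinitely often. Hence $N_\gamma(x)\in K$. As $K$ is closed, it is invariant.

For each spurious point $c$ fix $r>0$ so small that $F>0$, $\nabla F\ne0$ and $\sigma>2r$ on $\{0<|x-c|\le r\}$. Put
$$V_1:=\{|x-c|<r/2\},\qquad V_2:=\{r/2\le|x-c|\le r\}.$$
Every segment $[x,N_1(x)]$ has an endpoint outside $V_1\cup V_2$. If it meets $V_1$, it therefore has length at least $r/2$ in $V_2$, and at most $r$ in $V_1$. Thus $P(x,V_2)\ge\frac12P(x,V_1)$ for all non-spurious $x$. By (10), if $c\in K$ then $K$ meets $V_2$. So $K$ contains a non-spurious point, and Lemma 3 proves (a).

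*Proof of (b).* Sufficiency follows from (a). Conversely, a flat trap contains non-spurious points, and iterates starting at them never leave it.

*Proof of (c).* Let $c+E$ be the trap given by Lemma 3. If $E\ne\mathbb R^n$, take eigenvectors $e_i\in E$ and $e_j\perp E$. The function $s\mapsto e_j\cdot\nabla F(c+se_i)$ vanishes identically, so $F'''(c)[e_i,e_i,e_j]=0$, contrary to (C). Hence the trap is $\mathbb R^n$, which is possible only if $F$ has no zero. □

## 3. Application to polynomial systems

**Lemma 4.** Let $\Gamma\ne0$ be a symmetric trilinear form on $\mathbb R^n$. Almost every symmetric matrix has distinct nonzero eigenvalues, and unit eigenvectors satisfying $\Gamma[e_i,e_i,e_j]\ne0$ for $i\ne j$.

*Proof.* The case $n=1$ is trivial, so let $n\ge2$. For $i\ne j$, $\Gamma[e_i,e_i,e_j]$ is an analytic function of the frame $(e_1,\dots,e_n)\in SO(n)$. If it vanished identically, the cubic $\Gamma[u,u,u]$ would be constant on the unit sphere. Being odd, the cubic would be zero, and so would $\Gamma$. Thus the bad frames form a null set. Finally, $(O,\Lambda)\mapsto O\Lambda O^T$, with $\Lambda$ diagonal, is a smooth surjection onto the symmetric matrices from a manifold of the same dimension, so it takes null sets to null sets. □

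**Theorem 2.** Let $f:\mathbb R^n\to\mathbb R^m$ be any nonconstant polynomial map. For almost every $(Q,a)$ with $Q$ positive definite, the function (4) has finitely many spurious points. From every other initial point, almost surely, the iterates of Step 2 converge to a solution of (1) if a real solution exists, and are dense in $\mathbb R^n$ otherwise.

A given $x^0$ is spurious only for a null set of pairs $(Q,a)$. So with the random choice of Step 1, the conclusion holds with probability one for *every* $x^0$.

*Proof.* We check the hypotheses of Theorem 1(c). Put $L:=\log F_\theta$ on $\{F_\theta>0\}$.

**Conditions (A) and (C).** We have $L'''\ne0$ almost everywhere. Otherwise, by analyticity, $F_\theta$ would be the exponential of a polynomial of degree at most two, which is impossible for a nonconstant semialgebraic function.

At a spurious point $c$ of $F$,
$$\nabla L(c)+Qc+a=0,\qquad F''(c)/F(c)=L''(c)+Q=:H,\qquad F'''(c)/F(c)=L'''(c).$$
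By Lemma 4 and Fubini's theorem, the pairs $(c,H)$ violating (A) or (C) form a null set. The smooth map
$$(c,H)\longmapsto(Q,a),\qquad Q=H-L''(c),\quad a=-\nabla L(c)-Qc,$$
acts between spaces of equal dimension, so the image of that set is null. For all other $(Q,a)$, conditions (A) and (C) hold. The spurious points then form a discrete semialgebraic set, which is finite.

**Condition (B).** Let $\iota(x):=x/|x|^2$. For a large integer $l$, the function $|y|^{2l}F_\theta(\iota(y))$, extended by $0$ at $y=0$, is semialgebraic and $C^1$. Take $\chi$ from (6c) for this function. Then $\chi(y)=(\frac12+o(1))|y|^2$. Also $\nabla\chi\cdot\nabla(L\circ\iota)=O(1)$, because $\nabla\chi\cdot\nabla\log|y|$ is bounded.

For large $|x|$ put $y:=\iota(x)$ and $\rho(x):=1/(4\chi(y))$. We have $\iota'(x)=|y|^2S$, where $S$ is the reflection in $x^\perp$. Hence
$$\nabla\rho=-\frac{|y|^2}{4\chi^2}S\nabla\chi=x+o(|x|),\qquad \nabla\rho\cdot\nabla L=-\frac{|y|^4}{4\chi^2}\nabla\chi\cdot\nabla(L\circ\iota)=O(1).$$
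The second derivatives of $\rho$ are essentially bounded, since $\chi''=O(1)$, $\nabla\chi=O(|y|)$ and $\iota''(x)=O(|y|^3)$. Extend $\rho$ to $\mathbb R^n$ by a smooth cutoff, and let $M$ be a Lipschitz constant of $\nabla\rho$.

Put $g:=\nabla L+Qx+a$, so that $N_\gamma(x)=x-\gamma g/|g|^2$. For large $|x|$ with $F(x)>0$, we have $\nabla\rho\cdot g\ge\delta|x|^2-C>M$. Thus $g\ne0$, and
$$\rho(N_\gamma(x))-\rho(x)\le-\frac{\gamma}{|g|^2}\Big(\nabla\rho\cdot g-\frac{\gamma M}2\Big)\le0.\qquad\square$$

**Theorem 3.** Let $m=n$ and $d\ge3$. For almost every $f$ in the space of polynomial systems of degree at most $d$, the conclusions of Theorem 2 hold for $F=F_\theta$. If such a system has a real solution, then from each non-spurious $x^0$ the expected number of steps needed to come within $\varepsilon\in(0,1)$ of a solution is at most
$$C_1+C_2\log(1/\varepsilon).$$
Here $C_2$ depends on $f$ and $\theta$, and $C_1$ also depends on $x^0$.

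*Proof.* **Conditions (A) and (C).** If $F(c)>0$, then some $f_i(c)\ne0$. A variation $h$ of $f_i$ changes $F$, to first order, by $w_ih$, where $w_i:=f_i/\sqrt{f_i^2+\theta_i^2}$ is nonzero at $c$. Since $d\ge3$, the map
$$(c,f)\mapsto(\nabla F(c),F''(c),F'''(c))$$
is a submersion where $F(c)>0$. By Lemma 4, the triples with zero gradient that violate (A) or (C) form a semialgebraic set of codimension at least $n+1$. Its preimage is a finite union of submanifolds of codimension at least $n+1$, so it projects to a null set of systems $f$.

**Condition (B).** For almost every $f$, the leading forms have no common nonzero root, so $F\ge\delta|x|^d$ for large $|x|$. Euler's identity and the inequality $\sum w_if_i\ge F$ give, for large $|x|$,
$$x\cdot\nabla F\ge dF-O(|x|^{d-1})\ge F,\qquad\sigma\ge\delta|x|.$$
By (5), $|N_\gamma(x)|^2\le(1-\delta\gamma)|x|^2$ outside a ball. Theorem 1(c) now applies, and as before the spurious points are finite in number.

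**Number of steps.** By Sard's theorem we may assume that the Jacobian is nonsingular at all solutions. There are then finitely many solutions, and $F''$ is positive definite at each. By (5),
$$|N_\gamma(x)-x^*|^2\le(1-\delta\gamma)|x-x^*|^2$$
in a small open ball about each solution $x^*$. Let $U$ be the union of these balls. From $U$, the expected number of steps is $O(1+\log(1/\varepsilon))$. It remains to show that $U$ is reached in finite expected time.

Put $V(x):=|x|^{1/4}+\sum_c|x-c|^{-1/2}$, summing over the spurious points. Choose $\sigma_0>0$ such that $\sigma\ge\sigma_0$ within distance $2\sigma_0$ of these points. If $\sigma(x)<\sigma_0$, then $|N_\gamma(x)-c|\ge\sigma_0$. Otherwise $N_\gamma(x)$ is uniform on a segment of length at least $\sigma_0$. In both cases $\mathbb E|N_\gamma(x)-c|^{-1/2}\le C$.

On bounded sets $\sigma\le C+C\sum_c|x-c|^{-1}$. Together with the contraction outside a ball, these estimates give
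$$\mathbb E\,V(N_\gamma(x))\le\beta V(x)+C\quad\text{for some }\beta<1. \tag{11}$$
Thus $V$ decreases by at least $1$ in expectation outside a suitable compact sublevel set $\Sigma$. The expected time to reach $\Sigma$ from $x$ is therefore at most $V(x)$.

The probability of entering $U$ within $k$ steps is lower semicontinuous on $\Sigma$, by Fatou's lemma. It increases to $1$ with $k$, by Theorem 1. By compactness, it exceeds $1/2$ throughout $\Sigma$ for some fixed $k$. By (11), a trial of $k$ steps from $\Sigma$, together with the return to $\Sigma$ after a failure, has uniformly bounded expected length. The expected number of trials is at most $2$. □

## 4. Application to least squares and optimization

In the setting of Theorem 2 or Theorem 3, whether or not (1) is solvable, almost surely
$$\min_{j\le k}\sum_if_i^2(x^j)\ \longrightarrow\ \inf_{x\in\mathbb R^n}\sum_if_i^2(x).$$
Indeed, the iterates either converge to a solution or are dense. The best residual found thus tends to the global least squares value.

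Next let $\varphi$ be an analytic function with known minimum value $\varphi^*$, and put $F:=\varphi-\varphi^*$. Then (3) is gradient descent with a randomly damped Polyak step. Suppose that $2x\cdot\nabla\varphi\ge\varphi-\varphi^*$ outside a ball, and that (A) and (C) hold at the critical points that are not global minimizers. By Theorem 1(c), from every noncritical initial point the method converges almost surely to a *global* minimizer.

## 5. Proof of Lemma 1

Let $B$ be a small closed ball about $0\in\mathbb R^n$, and put
$$X:=(B\times\{0\})\cup\operatorname{graph}(F|_B)\subset\mathbb R^{n+1}.$$
We work in the ball of radius $1/4$ about $0\in\mathbb R^{n+1}$, which we may assume contains $X$. The plan is to construct functions whose gradients are tangent to a stratification of $X$.

### 5.1. The stratification

By [14], a compact subanalytic set $X$ has a Lipschitz stratification compatible with any finite family of compact subanalytic subsets. We use the subsets $\{0\}$, $B\times\{0\}$ and the graph. Thus there are compact subanalytic sets $X^0\subset X^1\subset\dots\subset X$, with $X^j\setminus X^{j-1}$ smooth of dimension $j$ or empty. The components of these differences are the **strata**.

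A **tangent field** is a vector field tangent to the strata. By [13, Proposition 1.5], a Lipschitz tangent field on a set between $X^{j-1}$ and $X^j$ extends to a tangent field on $X^j$, with its Lipschitz constant multiplied by at most $C$. (All such fields vanish on $X^0$.)

We may assume that each $j$-dimensional stratum lies in a rotated graph of a Lipschitz map on $\mathbb R^j$; compare [8, Theorem 2.5]. Indeed, let $d=\dim X$. The decomposition into L-regular cells [7] gives a compact subanalytic $X'\supset X^{d-1}$, of dimension less than $d$, such that the components of $X\setminus X'$ have this property. Stratify $X'$ by induction on dimension, compatibly with the old sets $X^j$, $j<d$. Tangent fields for the new strata are tangent to the old ones, so the extension property persists.

For $x$ in a stratum of dimension $j$, let $T_x$ be the tangent space, $P_x$ the orthogonal projection on it, and $P_x^\perp:=I-P_x$. Put $D(x):=\operatorname{dist}(x,X^{j-1})$, with $D:=1$ if $j=0$. Extending a field that vanishes on $X^{j-1}$ gives:

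**(E)** Each $u\in T_x$ is the value at $x$ of a tangent field on $X$ with Lipschitz constant at most $C|u|/D(x)$.

Consequently
$$\|P_y^\perp P_x\|\le C|x-y|/D(x)\qquad(x,y\in X). \tag{12}$$

Two points $x,y$ of one stratum with $|x-y|\le\delta D(x)$ are joined in it by an arc of length at most $C|x-y|$. To see this, lift a segment to the Lipschitz graph. The stratum is open in that graph and closed away from $X^{j-1}$, so the lift stays in it. Integrating (12) along the arc gives
$$|P_x^\perp(y-x)|\le C|x-y|^2/D(x)\qquad(x,y\text{ in one stratum}). \tag{13}$$
For $|x-y|>\delta D(x)$, (13) is trivial.

### 5.2. Velocities

**Lemma 5.** Fix $r$. Any points $p_1,\dots,p_r\in X$ can be given velocities $\dot p_\alpha\in T_{p_\alpha}$ such that, uniformly in the points,
$$\dot p_\alpha-\dot p_\beta=\Omega(p_\alpha-p_\beta)+O(|p_\alpha-p_\beta|),\qquad P'(p_\alpha)[\dot p_\alpha]=O(1). \tag{14}$$
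Here $P'$ is the derivative of $x\mapsto P_x$ along the stratum.

*Proof.* Fix the strata containing the points. The tuples $b=(p_\alpha,\ p_\alpha-p_\beta,\ P_{p_\alpha})_{\alpha,\beta}$ form a bounded subanalytic set. It is therefore a projection of a relatively compact semianalytic set, which is locally defined by sign conditions on analytic functions.

Apply resolution to normal crossings [2, §4]. It covers the closure of the semianalytic set by the images of finitely many compact cubes under maps analytic near those cubes. On each cube, every defining function and every coordinate $b_i$ pulls back to zero or to a monomial $u^\mu$ times a nowhere vanishing analytic function.

Move a preimage $u$ of the given tuple along the line with velocity $\dot u_j=\Omega(u_j)$. For a short time no sign changes, so the image stays in the set. A zero coordinate $b_i$ stays zero. For the others,
$$\dot b_i=b_i\Big(\sum_{\mu_j>0}\mu_j\log\frac1{|u_j|}+O(1)\Big)=\Omega(b_i)+O(|b_i|).$$
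This implies (14), since $P$ is bounded and $w_i\log(|w|/|w_i|)=O(|w|)$ for every vector $w$. □

### 5.3. The logarithmic terms

List the strata as $M_1=\{0\},M_2,\dots,M_s$, in order of nondecreasing dimension. The sets $Y_i:=M_1\cup\dots\cup M_i$ are closed. Put
$$d_i:=\operatorname{dist}(\cdot,Y_i),\qquad d_0:=1,\qquad r_i:=\operatorname{dist}(\cdot,M_i).$$
Then $d_i=\min(d_{i-1},r_i)$, and $d_{i-1}\le D$ on $M_i$.

Fix a small $\epsilon>0$ and put $\Delta_1:=\epsilon$. For $i>1$, let $\Delta_i$ be a regularized distance [18, Ch. VI, §2.1]: it is smooth off $Y_{i-1}$, and
$$\delta d_{i-1}\le\Delta_i\le\epsilon d_{i-1},\qquad\nabla\Delta_i=O(1),\qquad\Delta_i''=O(1/d_{i-1}).$$

Each $x$ in the tube $U_i:=\{r_i<\Delta_i\}$ has a unique nearest point $\pi_ix\in M_i$. Indeed, two nearest points $p,p'$ satisfy $|p-p'|^2=2(x-p)\cdot(p'-p)$, which is at most $C\epsilon|p-p'|^2$ by (13). The curvature of $M_i$ is $O(1/D)$ by (12). So $z_i:=x-\pi_ix$ is smooth on $U_i$, and
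$$\nabla(r_i^2/2)=z_i,\qquad z_i'=P^\perp_{\pi_ix}+O(r_i/\Delta_i). \tag{15}$$

Choose $\eta$ smooth on $(0,\infty)$, with $\eta(t)=\frac12t^2\log(1/t)$ for $t\le\frac14$ and $\eta(t)=0$ for $t\ge\frac12$, and let $\eta(0)=0$. Define
$$h_i:=\Delta_i^2\,\eta(r_i/\Delta_i),\qquad H_i:=h_1+\dots+h_i,$$
with $h_i:=0$ on $Y_{i-1}$. Put $\lambda_i:=\log(\Delta_i/r_i)$ in $U_i\setminus M_i$, and $\lambda_i:=0$ outside $U_i$. Differentiating and using (15), we get on $U_i\setminus M_i$
$$\nabla h_i=\lambda_iz_i+O(r_i),\qquad h_i''=\lambda_iP^\perp_{\pi_ix}+O(1). \tag{16}$$
Thus $h_i$ is $C^1$, with $\nabla h_i=O(d_{i-1})$ everywhere and $\nabla h_i=0$ on $Y_i$. Since $\lambda_j=\log(d_{j-1}/d_j)+O(1)$,
$$\sum_{j\le i}\lambda_j=\log(1/d_i)+O(1)\quad\text{off }Y_i. \tag{17}$$

**Lemma 6.**

(a) If $x\notin Y_i$, $y\in X$ and $|x-y|\le d_i(x)$, then $H_i''(x)P_y^\perp=\log(1/d_i(x))P_y^\perp+O(1)$.

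(b) If $y$ is a point of $Y_i$ nearest to $x$, then $\nabla H_i(x)-\nabla H_i(y)=\Omega(x-y)+O(|x-y|)$.

(c) The function $H_s$ satisfies (6b).

*Proof.* (a) Let $j\le i$ and $x\in U_j$. Then $|y-\pi_jx|\le2r_j$, so (12) gives
$$\lambda_j\|P_{\pi_jx}P_y^\perp\|\le C\lambda_jr_j/\Delta_j\le C.$$
Now sum (16) and use (17).

(b) We have $x-y\perp T_y$, and $d_i=|\cdot-y|$ on the segment $[y,x]$. Integrate (a) along this segment.

(c) Let $\ell:=|x-y|$. Let $i\ge0$ be the largest index with $d_i(x)\ge2\ell$, and put $d:=d_i(x)$. By (16) and (17), $H_i$ contributes at most $\ell(\log(1/d)+C)$. Each $h_j$ with $j\ge i+2$ contributes $O(\ell)$, since $d_{j-1}\le3\ell$ at $x$ and $y$.

There remains $j=i+1$, if $i<s$. Here $r_j\le3\ell$ on $[x,y]$. If $d/\ell$ is below a suitable constant, $h_j$ contributes $O(\ell)$. Otherwise $[x,y]\subset U_j$, and on this segment
$$\nabla h_j=z_j\log(d/\ell)+O(\ell),\qquad\|z_j'\|\le1+O(\ell/d).$$
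So $h_j$ contributes at most $\ell(\log(d/\ell)+C)$. Adding the contributions proves (c). □

### 5.4. Making the gradient tangent

Fix $\kappa\in\{0,1\}$. We construct functions $G_i$ with Lipschitz gradients and $G_i(0)=0$, such that
$$\Psi_i:=\kappa H_i+G_i\quad\text{satisfies}\quad\nabla\Psi_i(x)\in T_x\ \text{ for }x\in Y_i.$$
For $\kappa=0$ we also require $\nabla G_i(x)=x+o(|x|)$. Start with $G_1:=(1-\kappa)|x|^2/2$, and suppose $G_i$ has been constructed.

**Comparison with the velocities.** Let $x\in Y_{i+1}$, where $Y_{s+1}:=X$. Form a chain from $x$ to $0$, passing from each $p\in M_j$ to a nearest point $p'\in Y_{j-1}$. Assign velocities by Lemma 5 to this chain, together with one arbitrary further point of $X$. We claim that
$$\nabla\Psi_i(x)=\kappa\dot x+v(x)+e,\qquad|e|\le Cd_i(x), \tag{18}$$
for some tangent field $v$ with Lipschitz constant at most $C$.

Put $Z(p):=\nabla\Psi_i(p)-\kappa\dot p$, so that $Z(0)=0$. At consecutive points $p\in M_j$ and $p'$, the gradients of $H_i$ and $H_{j-1}$ agree. Hence Lemma 6(b) and (14) give
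$$Z(p)-Z(p')=O(|p-p'|).$$
If $Z(p')=v(p')$, it follows that $Z(p)-v(p)=O(d_{j-1}(p))$. When $j\le i$, this difference lies in $T_p$, and (E) lets us absorb it in $v$. Working back along the chain, which has at most $s$ points, proves (18).

**The normal component.** Let $i<s$. Define $\nu(x):=P_x^\perp\nabla\Psi_i(x)$ on $Y_{i+1}$. By (18),
$$|\nu|\le Cd_i. \tag{19}$$
We show that $\nu$ is Lipschitz. Let $y\to x$ within $M_{i+1}$, put $u:=y-x$, and write
$$\nu(y)-\nu(x)=(P_x-P_y)(\kappa\dot x+v(x)+e)+P_y^\perp\big(\nabla\Psi_i(y)-\nabla\Psi_i(x)\big).$$
Each term is at most $C|u|+o(|u|)$, with $C$ independent of $x$:

- By symmetry of the second fundamental form, $P'(x)[P_xu]\dot x=P'(x)[\dot x]P_xu$. So (14) bounds $(P_x-P_y)\dot x$.
- We have $(P_x-P_y)v(x)=P_y^\perp(v(x)-v(y))$.
- The term $(P_x-P_y)e$ is bounded by (12), since $|e|\le CD(x)$.
- In the last term, $\nabla G_i$ is Lipschitz, and $P_x^\perp H_i''(x)P_x=O(1)$ by Lemma 6(a).

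Integration along the arcs of §5.1 gives the Lipschitz bound for $x,y\in M_{i+1}$ with $|x-y|\le\delta D(x)$. For all other pairs in $Y_{i+1}$ it follows from (19). Moreover, (13) and (19) give
$$|\nu(x)\cdot(y-x)|\le C|x-y|^2\qquad(x,y\in Y_{i+1}).$$

**The correction.** These are the hypotheses of Whitney's extension theorem [18, Ch. VI, §2.3]. It gives a function $k$ with Lipschitz gradient such that $k=0$ and $\nabla k=-\nu$ on $Y_{i+1}$. Put $G_{i+1}:=G_i+k$. Since $\nabla h_{i+1}=0$ on $Y_{i+1}$, the gradient of $\Psi_{i+1}$ is tangent there.

Let $\kappa=0$. Applying (14) to the pair $x,0$ shows that $P_x^\perp x=o(|x|)$, so $\nu(x)=o(|x|)$. Off $Y_{i+1}$, Whitney's extension has the form
$$k(x)=-\sum_\alpha\phi_\alpha(x)\,\nu(p_\alpha)\cdot(x-p_\alpha),\qquad p_\alpha\in Y_{i+1}.$$
At each $x$ boundedly many terms occur, and for them $0\le\phi_\alpha\le1$, $|\nabla\phi_\alpha|\le C/d_{i+1}(x)$ and $|x-p_\alpha|\le Cd_{i+1}(x)\le C|x|$. Hence $\nabla k(x)=o(|x|)$. This completes the induction.

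### 5.5. End of the proof

Let $\Psi:=\Psi_s$. For $x$ in the interior of $B$ put
$$p:=(x,0),\qquad\bar p:=(x,F(x)),\qquad\xi:=(\nabla F(x),-1).$$
Then $\nabla\Psi(p)\in T_p\subset\mathbb R^n\times\{0\}$, and $\xi\perp T_{\bar p}$. Apply (18) at $p$, with $\bar p$ as the further point. Here $e=0$, so by (14),
$$\xi\cdot\nabla\Psi(p)=\xi\cdot\big(\kappa(\dot p-\dot{\bar p})+v(p)-v(\bar p)\big)=\kappa\,\Omega(F(x))+O(|F(x)|).$$

Define $\psi:=\Psi(\cdot,0)$ for $\kappa=1$, and $\chi:=\Psi(\cdot,0)$ for $\kappa=0$. The last display gives the two assertions involving $\nabla F$, and Lemma 6(c) gives (6b). The first part of (6a) holds because $\nabla h_1=\Omega(x)+O(|x|)$, while all other terms of $\nabla\Psi$ are $O(|x|)$. The rest of (6c) holds by construction. □

## 6. Examples

**Example 1** (constant damping fails). Let $m=n=1$ and fix $\gamma\in(0,1]$. By Hermite interpolation there is a polynomial $f$ with a real root such that
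$$F_\theta(\pm1)=2/\gamma,\qquad F_\theta'(\pm1)=\pm1,\qquad F_\theta''(\pm1)=(\gamma-1)/2.$$
Then $N_\gamma(\pm1)=\mp1$ and $N_\gamma'(\pm1)=0$. This attracting cycle persists under small changes of $f$, and under weights (4) with small $(Q,a)$.

**Example 2** (a flat trap). In [10, Example 5] the system
$$\sum_{i=1}^{10}x_i^k=5,\qquad k=1,\dots,10,$$
is started at $(2,\dots,2)$ and is described as unsolvable. In fact $(1,1,1,1,1,0,0,0,0,0)$ is a solution. By symmetry, $\nabla F_\theta$ is tangent to the diagonal. The diagonal contains no solution, since $10t=5$ and $10t^2=5$ are incompatible. So that initial point lies in a flat trap. By Theorem 2, Steps 1–2 converge from the same point to an exact solution with probability one.

**Example 3** (a singular solution). For the system $x^3+xy=0$, $y+y^2=0$ of [10, Example 3], the first component of the classical Newton step is
$$-\frac{x^3+xy^2/(1+2y)}{3x^2+y}.$$
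It is unbounded in every neighborhood of the solution $(0,0)$. By the proof of Lemma 2, iterates of (3) that start close enough to this solution stay close to it. By Theorem 2, Steps 1–2 converge almost surely to a solution from every point of the plane.
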